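# Exact Controlled Generation from Language Models at a Cost Quadratic in the Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive rejection sampling draws a token exactly from a constrained language model while checking only a few candidates. Whole strings are harder. Sequential Monte Carlo is biased at finite size, and sequence-level rejection methods can take time exponential in the divergence $D$ between the constrained and unconstrained models. We give a Las Vegas algorithm that samples the global posterior exactly at polynomial cost. It assumes only that no prefix passing the checker is more than $\kappa$ times as promising as the average such prefix of its length. It tolerates dead ends and needs no token masks, value model or knowledge of normalizing constants. For strings of length $T$ it makes $O((\kappa D^2+\kappa^3D)T)$ model calls in expectation. For fixed $\kappa$, its constraint calls are $O(D^2)$ times an adaptive-rejection cost for a single pass. We prove that $\Omega(\kappa D^2T)$ calls are necessary for every exact sampler, even if masks are free. Exactness therefore has a polynomial price: when $D$ grows linearly with $T$, error $1/T$ costs about $T^2$ calls, while error zero costs $\Theta(T^3)$.

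## 1 Introduction

Controlled generation asks for a string from a language model (LM) conditioned on a constraint. Lipkin et al. (2025) showed that a single step of this problem is cheap even for black-box constraints. Their adaptive weighted rejection sampler (AWRS) draws the next token exactly, and its cost adapts to how strongly the constraint disagrees with the model.

Exact tokens do not make an exact string. Lipkin et al. correct the resulting greediness with sequential Monte Carlo (SMC), which reaches the global posterior only as the number of particles tends to infinity. Exact alternatives reject whole strings (Mansinghka et al., 2009; Parys et al., 2026), and can be exponentially slow on problems that SMC finds easy.

We ask whether the token-level guarantee has a sequence-level counterpart. Is there an exact sampler for the global posterior that checks the constraint lazily and whose cost is polynomial in the divergence? We answer this under a one-sided coverage condition of the kind used to analyze SMC. The contributions are these:

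- **An exact global sampler.** Given only the coverage parameter $\kappa$, it returns an exact posterior sample at a cost quadratic in the divergence (Theorem 1). The bounds have no explicit dependence on the vocabulary size or on the smallest local acceptance probability.
- **A guarantee under partial coverage.** If coverage fails on posterior mass $\eta\le1/2$, the cost remains polynomial and the total variation error is at most $\eta$. All covered strings keep exactly the right relative probabilities.
- **A matching lower bound.** No algorithm improves the leading term $\kappa D^2T$, whether it uses particles, backtracking or Markov chains (Theorem 2).
- **A separation of exact from approximate generation.** For fixed $\kappa$, error $\epsilon\le 1/D$ costs order $TD\min\{D,\log(1/\epsilon)\}$ calls (Corollary 1 and Theorem 2).

## 2 Background

**Global conditioning.** An LM $p$ generates strings of length $T$ over a finite vocabulary. Write $p(v)$ for the probability of a prefix $v$. Strings of probability zero are ignored throughout. A checker defines a prefix-closed set of **live** strings, including the empty string. The live strings of length $T$ form the set $\mathcal C$ of **valid** strings. A live prefix need not have a valid completion.

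Let $G_t$ be the total probability of the live prefixes of length $t$, and assume $G:=G_T>0$. Define
$$g(x)=\frac{p(x)\mathbf 1_{\mathcal C}(x)}{G},\qquad Z_t=\frac{G_{t+1}}{G_t},\qquad D=1+\log_2\frac1G .$$
The target is $g$, and $D-1$ is $D_{KL}(g\,\|\,p)$ in bits. For live $v$ of length $t$, put $\pi_t(v)=p(v)/G_t$. These are the intermediate targets of the SMC method of Lipkin et al.

**Cost.** An **LM call** returns $p(\cdot\mid v)$. A **check** tells whether a one-token extension of a live prefix is live. Access is incremental, as with a key–value cache: a prefix is processed only after its parent. Answers are cached. We count calls and treat randomness and arithmetic as free. Checks will be measured against
$$W=\sum_{t<T}\mathbb E_{v\sim\pi_t}\sum_a\min\Big\{1,\frac{p(a\mid v)}{Z_t}\Big\}.$$
Live extensions contribute at most $1$ per step on average, and $\min\{1,y\}\le 2y/(1+y)$. Hence
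$$T\le W\le T+2\sum_{t<T}\mathbb E_{v\sim\pi_t}\sum_{a:\ va\text{ not live}}\frac{p(a\mid v)}{p(a\mid v)+Z_t}.$$
The inner sum is the AWRS runtime expression (Lipkin et al., 2025, Prop. 4), with the local normalizer replaced by its average $Z_t$.

**Coverage.** Let $h(v)$ be the probability that the LM completes $v$ to a valid string. Fix $\kappa\ge1$. A valid string $x$ is **covered** if
$$h(x_{\le t})\le\kappa\,G/G_t\qquad\text{for all }t.$$
Here $G/G_t$ is the mean of $h$ under $\pi_t$. Let $\eta$ be the posterior probability of the uncovered strings. An instance is **$\kappa$-covered** if $\eta=0$. No lower bound on $h$ is assumed.

For example, suppose a finite-state machine determines both the LM and the checker, and its transition matrix on live states is irreducible with right Perron vector $u$. Comparing the all-ones vector with $u$ shows that $\kappa=(\max u/\min u)^2$ works for every $T$, although $D$ typically grows linearly. The sampler does not need to know the machine.

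**Assumption-free samplers.** A sampler that is exact for all constraints cannot benefit from coverage. Let the LM be uniform on three tokens and ban one of them, so that $\kappa=1$. Put $t=\lfloor\log_3(1/G)\rfloor$. There are $2^{t-1}$ strings $u$ of length $t$ that first fail at their last token, and each has $p(u)\ge G$.

Making every extension of one such $u$ valid would at least halve the posterior probability of the original valid set. The sampler must therefore check each $u$ with probability at least $1/2$, at a total cost of $2^{\Omega(D)}$.

**Bernoulli factories.** A Bernoulli factory turns flips of a coin of unknown bias $r$ into one flip of bias $f(r)$ (Keane and O'Brien, 1994). We use the following result.

**Fact** (Holtz, Nazarov and Peres, 2011, Theorem 8 with $\alpha=5/2$). *Every smooth $f:[0,1]\to(0,1)$ has a factory that needs more than $n$ flips with probability $O(n^{-5/4})$, uniformly in $r\in[0,1]$. In particular, its expected number of flips is bounded uniformly in $r$.*

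Fix two smooth functions $f_1,f_2:[0,1]\to(0,1)$ such that:

- $\varphi(r):=rf_1(r)$ is at most $1/4$ everywhere and equals $1/4$ for $r\ge1/2$;
- $f_2(\theta)=1/2+8\theta$ for $\theta\le1/32$.

## 3 Our Algorithms

A **population** is a multiset of live prefixes of equal length, called particles. To **advance** it, let each particle draw a token independently from the LM, check the distinct results, and delete the particles that are no longer live. As in adaptive rejection sampling, drawing a rejected string again costs no further check.

The procedures use an integer scale $j\ge1$, which serves as a guess for $D$.

### 3.1 Warm-up: Exact Sampling from a Safe Plan

A **plan** consists of guesses $1=\tilde G_0\ge\dots\ge\tilde G_T\ge20\cdot2^{-j}$ and an integer budget $B$. It is **safe** if
$$\tilde G_t\le2560\,\kappa\,G_t\ \text{ for all }t,\qquad G\le160\,\tilde G_T .$$
Given a plan, set
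$$k_t=\lceil\log_2(1/\tilde G_t)\rceil,\quad K=\lceil2560\kappa^2j\rceil,\quad L=1300K,\quad\lambda=2^{k_T}/1300 .$$
Note that $0=k_0\le\dots\le k_T\le j$.

A **branching run** starts from $K$ empty strings. At each length $t<T$ it replaces every particle by $2^{k_{t+1}-k_t}$ copies and then advances. Let $n$ be the final population size. In a run **pinned** to $x\in\mathcal C$, one line of descent is forced to spell $x$. Let $r(x)$ be the probability that $n\le L$ in the pinned run. Each pinned run thus gives one flip of an $r(x)$-coin.

**Definition 1** (Attempt).

1. Perform a branching run and draw $I$ uniformly from $\{1,\dots,L\}$.
2. Reject unless $I\le n\le L$. Otherwise let $x$ be the $I$-th survivor.
3. Accept $x$ with probability $f_1(r(x))$, using the factory on independent pinned runs.

**Proposition 1.** *For every plan, Attempt accepts $x\in\mathcal C$ with probability $\lambda p(x)\varphi(r(x))$. If the plan is safe and $x$ is covered, then $\varphi(r(x))=1/4$.* (App. A)

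Repeated attempts with a safe plan are therefore exact on a covered instance. However, a plan estimated from samples can be unsafe, and even a rare failure destroys exactness.

### 3.2 Finding and Testing a Plan

We estimate the $G_t$ with a population that doubles only when it is about to become small. Its noise then grows with the divergence rather than the length. Let $N=\lceil C_1\kappa j\rceil$, where $C_1$ is a large absolute constant.

**Definition 2** (Estimate). Start with a population $P$ of $N$ empty strings, $s=0$ and $\hat G_0=1$. For stages $k=0,1,\dots,j+4$:

1. Make a duplicate of $P$, called the **scout**. Advance it until a step leaves fewer than $N$ particles or it reaches length $T$. Let $s'$ be the largest length in $(s,T]$ at which it had at least $N$ particles, or $s'=s$ if there is none.
2. Advance $P$ to length $s'$ with fresh randomness. On arrival at length $t$, set $\hat G_t=\min\{\hat G_{t-1},|P|/(N2^k)\}$.
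3. If $s'=T$, return $\hat G$. Otherwise double every particle of $P$ and set $s=s'$.

Return $\hat G\equiv0$ if the stages run out, or as soon as an advance leaves more than $8N$ particles (an **overflow**).

Each run is charged one check for every distinct string that it draws, whatever other runs have cached.

**Proposition 2.** *Assume $\eta\le1/2$, and put $B^*=4096\kappa NW$.* (App. B)

1. *Estimate makes at most $16NT$ LM calls and at most $N2^{j+6}T$ checks.*
2. *$\mathbb E\hat G_t\le G_t$ for all $t$.*
3. *With probability at least $31/32$ the run is **regular**. This means that it makes at most $B^*$ checks and, if $G\ge2^{-j}$, that $\hat G_T\ge G/4$ and $\hat G_t\ge G_t/(4\kappa)$ for all $t$.*

**Definition 3** (Pilot and Test).

- **Pilot** runs $m$ independent copies of Estimate, granting each one check per round, until at least 90% have halted. Let $B$ be the number of rounds. Unfinished copies count as $\hat G\equiv0$. Let $\tilde G_t$ be the lower median of the $m$ values of $\hat G_t$. If $\tilde G_T<20\cdot2^{-j}$, the pilot gives up. Otherwise it returns the plan $(\tilde G,B)$.
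- **Test** runs Estimate once with a limit of $B$ checks. It passes if the run finishes, $\hat G_T\le40\tilde G_T$, and $\hat G_t\ge\tilde G_t/(80\kappa)$ for all $t$.

Write $\theta$ for the probability that Test passes, given the plan. Call a plan **good** if $\tilde G_T\ge G/4$, if $G_t/(4\kappa)\le\tilde G_t\le20G_t$ for all $t$, and if Estimate needs at most $B$ checks with probability at least $0.8$. Good plans are safe.

**Proposition 3.** *Assume $\eta\le1/2$.* (App. B)

1. *Except with probability $(j+3)e^{-m/110}$, all of the following hold: $B\le B^*$, any plan returned by Pilot is good, and a plan is returned if $G\ge80\cdot2^{-j}$.*
2. *A good plan has $\theta\ge2/3$. An unsafe plan has $\theta\le1/32$.*

### 3.3 Repaired Particle Rejection Sampling (RPRS)

Set $m=400j$. We make an attempt only if at least half of $m$ tests pass, which happens with probability
$$q=\Pr[\mathrm{Bin}(m,\theta)\ge m/2].$$
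An unsafe plan then loses exponentially little probability. The loss is small enough to be restored by adjusting the acceptance probability of one ordinary draw from $p$.

This needs an estimator of $q$ that is always exponentially small. Such an estimator cannot be unbiased for every plan. It only has to be unbiased for unsafe plans, because for safe plans it multiplies an error whose mean is zero.

Choose a uniformly random subset $J\subseteq\{1,\dots,m\}$. Let $F_i$ be flips of an $f_2(\theta)$-coin, obtained from tests by the factory, and let $\Theta_i$ be indicators that further tests pass. All are independent. Put
$$\hat q=2^m\,\mathbf 1\{|J|\ge m/2\}\prod_{i\in J}\frac{2F_i-1}{16}\prod_{i\notin J}(1-\Theta_i).$$
Each factor $(2F_i-1)/16$ has absolute value $1/16$, and it has mean $\theta$ when $\theta\le1/32$. Therefore
$$|\hat q|\le2^{-m}\ \text{ always},\qquad\mathbb E\hat q=q\ \text{ if }\theta\le1/32.\tag{1}$$

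**Definition 4** (RPRS). For $j=1,2,4,\dots$, perform $C_2$ independent trials, where $C_2$ is a large absolute constant. Return the first string accepted. A trial is as follows.

1. Run Pilot, and reject if it gives up. Otherwise choose step 2 or step 3 by a fair coin.
2. *Main branch.* Run $m$ tests. If at least half pass, run Attempt. Otherwise reject.
3. *Repair branch.* Draw $x\sim p$, rejecting as soon as a check fails. Independently generate $\hat q$ and a bit $\Phi$ that is the product of an $r(x)$-coin and an $f_1(r(x))$-coin. Accept $x$ with probability
$$\tfrac12+\lambda\hat q\,\big(\tfrac14-\Phi\big).$$

The last quantity lies in $[0,1]$ by (1), since $\lambda\le2^j$.

**Theorem 1.** *Suppose $\eta\le1/2$. Given only $\kappa$ and $T$, RPRS halts almost surely and returns a valid string. Its law $\mu$ and its expected costs satisfy the following, with absolute implied constants.* (App. C)

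1. *For some $\alpha>0$, $\mu=\alpha g$ on covered strings and $\mu\le2\alpha g$ elsewhere. Moreover $\mathrm{TV}(\mu,g)\le\eta$. In particular, $\mu=g$ when $\eta=0$.*
2. *It makes $O(\kappa^3D^2T)$ LM calls and $O(\kappa^3D^2W)$ checks.*
3. *When $\eta=0$, it makes $O((\kappa D^2+\kappa^3D)T)$ LM calls and $O((\kappa^2D^2+\kappa^3D)W)$ checks.*

If a small error is acceptable, the tests and the repair can be dropped.

**Corollary 1.** *For $0<\epsilon\le1/2$ there is a sampler with total variation error at most $\epsilon$ on every $\kappa$-covered instance. Conditional on an event of probability at least $1-\epsilon$, it makes $O((\kappa D\log(D/\epsilon)+\kappa^3D)T)$ LM calls in expectation.* (App. C)

## 4 A Matching Lower Bound

For the lower bound we strengthen the oracle. One call at a prefix returns both the next-token distribution and the complete token mask.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge512$, let $d$ be a power of two with $2\log_2\kappa\le d\le T/4$, and let $0\le\epsilon\le1/32$. Suppose an algorithm has total variation error at most $\epsilon$ on all $\kappa$-covered instances of length $T$ with $D\le3d$. Then on one of them it makes at least*
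$$c\,\kappa\,T\,d\,\min\{d,\log_2(1/\epsilon)\}$$
*calls with probability at least $1/2$. For $\epsilon=0$ this is $c\kappa Td^2$.* (App. D)

The hard instances have $D\ge d$, $W\le4T$ and a vocabulary of size polynomial in $\kappa$ and $T$. They can be presented with a known LM and a hidden constraint, or with a hidden LM and a fixed list of banned tokens. The bound therefore applies separately to checks and to LM calls.

The proof multiplies two costs. An exact sampler must rule out that a fraction of order $1/\kappa$ of typical prefixes has a future $2^d$ times better than the rest. To do so, it must reach $\Omega(\kappa d)$ unrelated typical prefixes. Reaching each one requires detecting differences of order $1/d$ in survival rates, which takes $\Omega(Td)$ calls.

## 5 Results & Discussion

**The optimal cost.** For $512\le\kappa\le\sqrt D$ and $D\le T$, Theorems 1 and 2 show that exact generation has worst-case complexity $\Theta(\kappa D^2T)$ in LM calls.

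**The price of exactness.** Fix $\kappa\ge512$ and let $D=\Theta(T)$. Error $1/T$ costs $\Theta(T^2\log T)$ calls, in the sense of Corollary 1. Error zero costs $\Theta(T^3)$.

**Limitations.** The constants are large and we report no experiments, so we make no claim about practical speed. The user must supply $\kappa$, and the algorithm does not verify coverage. Variable-length strings can be padded, but one that ends at length $t$ is covered only if $G_t\le\kappa G$. The bound on checks is not shown to be optimal in $\kappa$.

## 6 Related Work

Sequence-level rejection methods (Mansinghka et al., 2009; Parys et al., 2026) and A\* sampling with the LM's prefix probabilities as bounds (Maddison et al., 2014) are exact for all constraints. The exponential bound of §2 therefore applies to them. Pachet and Roy (2026) give computational hardness results for general conditioning.

Polynomial guarantees for approximate guided generation are due to Rohatgi et al. (2025), Zhu and Lu (2026) and Golowich et al. (2026). Under one-sided coverage, the last of these gives error $\epsilon$ with $O(\kappa C_{\rm act}T^3/\epsilon^2)$ calls. For a Boolean checker, their action-level coverage $C_{\rm act}$ is at least the reciprocal of the local acceptance probability at every completable prefix. Their rate that is polylogarithmic in $1/\epsilon$ needs two-sided value bounds, which exclude dead ends. Their general lower bound is $\Omega(\log T/\log\log T)$ particles and applies to myopic methods. Conditions resembling coverage appear earlier in Aldous and Vazirani (1994) and Andrieu, Lee and Vihola (2018).

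The closest exact result is that of Lee, Doucet and Łatuszyński (2014). They combine conditional SMC (Andrieu, Doucet and Holenstein, 2010) with Bernoulli factories and obtain $O(T^2)$ perfect simulation under regularity assumptions. Our pinned runs and reciprocal coin follow their ideas. Their method takes as input a valid lower bound on the probability of moving to an artificial atom, whose mass is tuned using an estimate of the normalizer. Theorem 1 removes the need for such an input, and Theorem 2 shows that quadratic cost is impossible from coverage alone.

Particle splitting goes back to Kahn and Harris (1951). Caffo, Booth and Davison (2002) study rejection sampling with an estimated envelope. Vence-Nogueira (2026) corrects the failures of pilot estimates for Gaussian tilts by a different method. In that setting exactness costs only a constant factor.

## 7 Conclusion

Under one-sided coverage, the greediness of locally constrained decoding can be removed exactly, with lazy checks and polynomial overhead. The overhead is quadratic in the divergence between the constrained and unconstrained models, and no algorithm achieves a smaller power.

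## A Proofs for §3.1

**Proof of Proposition 1.** For the analysis, let deleted particles continue to branch and draw tokens. The run is then a fixed forest with $K2^{k_T}$ leaves. Each leaf carries a string with law $p$, and $n$ counts the valid ones.

The symmetries of the forest act transitively on its leaves and preserve the law of the run. Conditioning one leaf to carry $x$ gives the pinned run. Step 2 therefore selects $x$ with probability
$$\frac1L\sum_{\text{leaves}}\Pr[\text{the leaf carries }x,\ n\le L]=\lambda p(x)r(x).$$
Multiplying by $f_1(r(x))$ proves the first claim.

Lines can separate from the pinned line only at the lengths $t$ with $k_{t+1}>k_t$. There are at most $j$ such **branching lengths**. At most $2^{k_T-k_t}$ leaves separate at $t$, and each is valid with probability $h(x_{\le t})$. So in the pinned run
$$\mathbb En\le1+K2^{k_T}G+\sum_{t\text{ branching}}2^{k_T-k_t}h(x_{\le t}).$$
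For a safe plan and covered $x$, we have $2^{-k_t}h(x_{\le t})\le\tilde G_t\,\kappa G/G_t\le2560\kappa^2G$. The sum is thus at most $K2^{k_T}G$. Also $2^{k_T}G\le2G/\tilde G_T\le320$. Hence $\mathbb En\le641K\le L/2$, and Markov's inequality gives $r(x)\ge1/2$. ∎

## B Proofs for §3.2

**Lemma 1.** *Consider a procedure that grows strings token by token from the empty string, checks only strings it draws, and extends only live ones. Let $\Lambda\ge1$ and let $E$ be an event. Suppose*
$$\Pr[E\text{ holds and }u\text{ is drawn}]\le\Lambda p(u)/G_{|u|}\qquad\text{for all }u.$$
*Then $\mathbb E[\text{LM calls};E]\le\Lambda T$ and $\mathbb E[\text{checks};E]\le\Lambda W$.*

**Proof.** Summing over the live prefixes of each length gives the first bound. Checking $va$ with $|v|=t$ requires both $v$ and $va$ to be drawn. Jointly with $E$, this has probability at most
$$\Lambda\min\Big\{\frac{p(v)}{G_t},\frac{p(va)}{G_{t+1}}\Big\}=\Lambda\pi_t(v)\min\Big\{1,\frac{p(a\mid v)}{Z_t}\Big\}.$$
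Sum over live $v$ and tokens $a$. ∎

### B.1 Proof of Proposition 2

**Part 1.** The population $P$ arrives at each length at most once. At most one scout continues after arriving at that length, since the intervals $(s,s']$ are disjoint. Each contributes at most $8N$ LM calls. Stage $k$ draws at most $2N2^kT$ strings, and summing over $k\le j+4$ bounds the checks.

**Part 2.** In stage $k$, give each particle weight $w=1/(N2^k)$. For fixed $t$, define
$$M^t=w\sum_{v\in P}\Pr\nolimits_p[\text{live at length }t\mid v],$$
frozen once $P$ reaches length $t$. Scouting and doubling leave $M^t$ unchanged, and advancing $P$ preserves its conditional mean. So $M^t$ is a nonnegative martingale starting at $G_t$. The output $\hat G_t$ is at most its final value, which proves Part 2.

The same argument applies to the weighted probability of reaching a single string $u$. Counting both the scout and $P$, it gives
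$$\mathbb E[\text{draws of }u\text{ in stage }k]\le2N2^kp(u).\tag{2}$$

**Part 3.** We analyze the run without the overflow rule, and show along the way that the rule is unlikely to apply.

*Scouts.* Let $e_k(t)$ be the value of $M^t/w$ at the start of stage $k$. This is the expected number of survivors at length $t>s$, and it is nonincreasing in $t$. Call the scout **accurate** if
$$e_k(t)\ge N/2\ \text{ for }s<t\le s',\qquad e_k(s'+1)\le2N\ \text{ when }s'<T .$$
Given the past, each survivor count is a sum of independent Bernoulli variables. Apply Chebyshev's inequality at the first $t$ with $e_k(t)<N/2$ and at the last $t$ with $e_k(t)>2N$. Since the counts are also nonincreasing, the scout is inaccurate with probability at most $4/N$.

*Overflow.* A first overflow can occur only at the first step of a stage $k\ge1$. Condition on the past through an accurate scout in stage $k-1$. The count after that first step, for either the new scout or $P$, is a sum of independent variables in $\{0,1,2\}$. Its mean is at most $4N$ and its variance at most $8N$. It exceeds $8N$ with probability at most $1/(2N)$. Thus an inaccuracy or overflow occurs with total probability at most $5(j+5)/N$.

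*A potential.* Let $G'\ge G/2$ be the prior probability of the covered strings. Let $h'(v)$ be the probability of completing $v$ to a covered string. If $h'(v)>0$, then $v$ is a prefix of a covered string, so
$$h'(v)/G'\le2\kappa/G_{|v|}.\tag{3}$$
When $P$ has length $t$, put
$$y_v=\frac{w\,h'(v)}{G'},\qquad Y=\sum_{v\in P}y_v,\qquad S=\sum_{v\in P}y_v^2,\qquad b=\frac{2\kappa w}{G_t}.$$
By (3), $S\le bY$. The number $b$ does not decrease when $P$ advances, and it halves when $P$ doubles. Let $A$ be the initial value of $b$ plus all its increases so far.

Let $t^*=\max\{t:G_t\ge2^{-j}\}$. Stop the analysis after the first inaccurate scout, or when $P$ reaches length $t^*$. If an accurate scout sends $P$ through length $t$, then $w\le2M^t/N$ at the moment that scout ends. By optional stopping, the weight used in the step to length $t$ has mean at most $2G_t/N$, counting it as zero if the step is not taken. Hence
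$$\mathbb EA\le\frac{2\kappa}N+\frac{4\kappa}N\sum_{t=1}^{t^*}\Big(1-\frac{G_t}{G_{t-1}}\Big)\le\frac{2\kappa}N+\frac{4\kappa}N\ln\frac1{G_{t^*}}\le\frac{6\kappa j}N .$$

Also stop just before any step that would take $A$ above $a_0=2^{-9}$. This can be decided before the step, and it happens with probability at most $6\kappa j/(a_0N)$. For large $C_1$, initially $A\le a_0$. Define
$$U=(Y-1)^2-S+(a_0-A+b)Y .$$
Until we stop, $U\ge(Y-1)^2$. Initially $Y=1$ and $U\le a_0$.

When $P$ advances, $A-b$ is unchanged. The particles move independently, so both $Y$ and $Y^2-S$ keep their conditional means, and so does $U$. When $P$ doubles, $U$ changes by $S/2-bY/2\le0$. Thus $U$ is a nonnegative supermartingale. By the maximal inequality, $Y$ falls below $1/2$ with probability at most $4a_0=1/128$.

For large $C_1$, the following event $E$ therefore has probability at least $63/64$: all scouts are accurate, there is no overflow, and $Y\ge1/2$ while $P$ has length at most $t^*$.

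*The estimates.* On $E$, while $P$ has length at most $\min\{t,t^*\}$, (3) gives $Y\le2\kappa M^t/G_t$. Also $M^T\ge G'Y$. So during that period
$$M^t\ge G_t/(4\kappa),\qquad M^T\ge G/4.\tag{4}$$
Suppose $G\ge2^{-j}$, so that $t^*=T$. A stage $k$ that does not return has $N2^kG/4\le e_k(T)\le2N$, and hence $k\le j+3$. The run therefore returns by stage $j+4$. The bounds on $\hat G$ follow from (4), because $G_t$ is nonincreasing.

*The checks.* We claim that on $E$, a string of length $t$ is drawn in stage $k$ only if $2^k\le16\kappa/G_t$. This is clear for $k=0$. It holds for $t>t^*$ because $k\le j+4$. In the remaining case, stage $k-1$ ended before length $t$, and (4) gives
$$N2^{k-1}G_t/(4\kappa)\le e_{k-1}(t)\le2N .$$
This proves the claim. Summing (2) over these stages verifies Lemma 1 with $\Lambda=64\kappa N$. By Markov's inequality, the probability that $E$ holds and the checks exceed $B^*$ is at most $1/64$. ∎

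### B.2 Proof of Proposition 3

**Part 1.** Imagine all $m$ copies run to completion. Let $B_0$ be the least integer such that a run uses at most $B_0$ checks with probability at least $0.8$. By Proposition 2 and Hoeffding's inequality, each of the following fails with probability at most $e^{-m/110}$:

- (a) At least 90% of the copies are regular.
- (b) Fewer than 90% use fewer than $B_0$ checks.
- (c) For a given $t$, fewer than half have $\hat G_t\ge10G_t$.

Events (a) and (b) give $B_0\le B\le B^*$. If $G<2^{-j}$, then (c) at $t=T$ makes the pilot give up.

Otherwise, group the lengths by the value of $\lfloor\log_2(1/G_t)\rfloor$, and apply (c) to the first length in each of the at most $j+1$ groups. Monotonicity gives $\tilde G_t\le20G_t$ for all $t$. At least 80% of the copies are both regular and finished, so $\tilde G_t\ge G_t/(4\kappa)$ and $\tilde G_T\ge G/4$. Any returned plan is thus good, and one is returned if $G\ge80\cdot2^{-j}$.

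**Part 2.** A good plan has $G\ge\tilde G_T/20\ge2^{-j}$. The test passes if its run is regular, stays within budget and has $\hat G_T\le10G$. This has probability at least $1-1/32-0.2-0.1>2/3$.

An unsafe plan falls into one of two cases. If $\tilde G_t>2560\kappa G_t$ for some $t$, passing requires $\hat G_t>32G_t$, which has probability at most $1/32$. If $G>160\tilde G_T$, then $G\ge2^{-j}$, and every regular run has $\hat G_T>40\tilde G_T$ and fails. ∎

## C Proofs for §3.3

### C.1 The Output Law

Fix any plan. By Proposition 1, the trial accepts $x\in\mathcal C$ with probability
$$\frac{p(x)}2\Big[q\lambda\varphi(r(x))+\frac12+\lambda\,(\mathbb E\hat q)\Big(\frac14-\varphi(r(x))\Big)\Big].\tag{5}$$
Let $x$ be covered. If the plan is safe, then $\varphi(r(x))=1/4$. If it is unsafe, then $\mathbb E\hat q=q$ by Proposition 3 and (1). In both cases the bracket equals $1/2+q\lambda/4$, which does not depend on $x$. For uncovered $x$ the bracket is at most $1+q\lambda/4$, and so at most twice that value.

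These relations survive averaging over plans and summing over trials. Together with almost sure halting, shown next, they give $\mu=\alpha g$ on covered strings and $\mu\le2\alpha g$ elsewhere. It follows that $\|\mu/\alpha-g\|_1\le\eta$. Then also $\|\mu-\mu/\alpha\|_1=|1-1/\alpha|\le\eta$. Thus $\mathrm{TV}(\mu,g)\le\eta$.

### C.2 Runtime Analysis

*Success probability.* With $m=400j$, the exceptional probability in Proposition 3 is at most $4^{-j}$. If $j\ge D+6$, then $G\ge80\cdot2^{-j}$, so Pilot returns a good plan with probability at least $3/4$. A good plan has $q\ge1/2$ and $\lambda\ge1/(26000G)$. Summing (5) over the covered strings shows that the trial succeeds with probability at least an absolute constant. Choose $C_2$ so that $C_2$ such trials all fail with probability at most $1/8$.

*The exceptional event.* For any plan, a trial uses $O(m)$ runs of Estimate and $O(1)$ branching or pinned runs in expectation. The latter cost at most $K2^jT$ calls of each kind. Given any outcome of the pilot, the expected cost is therefore $O(\kappa^2j^22^jT)$. The exceptional event thus contributes $O(\kappa^2T)$. From now on, assume that $B\le B^*$ and that any returned plan is good.

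*Pilot and tests.* Including the tests used for $\hat q$, these cost $O(mNT)=O(\kappa j^2T)$ LM calls and $O(mB^*)=O(\kappa^2j^2W)$ checks in expectation.

*Branching and pinned runs.* Put $\Gamma(u)=K2^{k_{|u|}}p(u)$. For a good plan, $\Gamma(u)\le8\kappa Kp(u)/G_{|u|}$. The initial run of either branch draws $u$ at most $\Gamma(u)$ times in expectation.

Away from its pinned line, a run pinned to $x$ draws $u$ at most
$$\Gamma(u)+\sum_{\substack{t<|u|\\ t\text{ branching}}}\mathbf 1\{x_{\le t}=u_{\le t}\}\,2^{k_{|u|}-k_t}\,p(u\mid u_{\le t})\tag{6}$$
times in expectation. Given $x$, the expected number of pinned runs is $O(1)$, so by Wald's identity their total is at most a constant times (6).

Let $\sigma(v)$ be the probability that the branch selects a valid string $x$ beginning with $v$. Always $\sigma(v)\le\Gamma(v)$. So each term of the sum in (6) averages to at most $\Gamma(u)$, and Lemma 1 applies with $\Lambda=O(j\kappa K)=O(\kappa^3j^2)$.

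When $\eta=0$ we can do better. A good plan has $\max\{\lambda,1\}G\le1$ and $1/G_t\le20\cdot2^{k_t}$. For $|v|=t$, coverage then gives
$$\sigma(v)\le\max\{\lambda,1\}\,p(v)h(v)\le\kappa p(v)/G_t\le20\kappa2^{k_t}p(v)\le\Gamma(v)/j .$$
Now the whole sum in (6) averages to at most $\Gamma(u)$, and $\Lambda=O(\kappa^3j)$.

*Total.* A trial at scale $j$ thus obeys the bounds of Theorem 1 with $j$ in place of $D$. Doubling $j$ multiplies these bounds by between $2$ and $4$. Once $j\ge D+6$, it multiplies the probability of continuing by at most $1/8$. Summing the two geometric series proves Theorem 1. ∎

### C.3 Proof of Corollary 1

For $j=1,2,4,\dots$, run Pilot with $m=\lceil110\ln(2j(j+3)/\epsilon)\rceil$ until it returns a plan. Then alternate Attempt with one plain rejection draw from $p$ until a string is accepted. The plain draws ensure halting for every plan.

The exceptional probabilities in Proposition 3 sum to at most $\epsilon$. Outside these events, a good plan is returned at some $j=O(D)$, after $O(\kappa D\log(D/\epsilon)T)$ LM calls. By Proposition 1 the output then has law $g$. By §C.2, each attempt succeeds with constant probability and makes $O(\kappa^3DT)$ LM calls in expectation. ∎

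## D Proofs for §4

### D.1 The Instances

Put $\ell=\lfloor T/(4d)\rfloor$ and $\rho=256/\kappa\le1/2$. Let $H\ge\kappa d$ be a power of two, fixed in §D.4. Let $b^*$ be the largest integer with $4^{b^*+1}\le d/2$. Since $d\ge32$, we have $b^*\ge1$. For $1\le b\le b^*$, set
$$n_b=d/2^b,\qquad\delta_b=4^{b+1}/d\le1/2 .$$

The LM chooses uniformly among the options at each step. A string in a **base instance** has the following parts.

1. The first token selects one of $H$ **lanes**.
2. Blocks $b=1,\dots,b^*$ follow. Each begins with a choice among 32 tokens, exactly one of which is **right**. All 32 are live.
3. Block $b$ continues with $n_b$ **gates**. At a gate, one token selects one of $H$ **corridors**, each consisting of $\ell$ forced tokens. The checker rejects the last token of a corridor unless the corridor is **clear**. Exactly $H/2$ corridors are clear if the block's choice was right, and $(1-\delta_b)H/2$ otherwise.
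4. A live prefix that has finished all the blocks is a **terminal**. It is followed by a tail of $d$ binary steps, in each of which only the first option is live.

The length so far is at most $1+b^*+d(\ell+1)+d\le T$. Pad with forced live tokens. The right choices and the sets of clear corridors are drawn uniformly, and independently at every prefix where they arise.

A terminal is **perfect** if all its choices were right. Let $P_0$ be the probability of reaching a terminal. It is the same from every lane. In each lane, the fraction of this probability carried by perfect terminals is
$$\prod_b\big(1+31(1-\delta_b)^{n_b}\big)^{-1}\ge\exp\Big(-31\sum_{b\ge1}e^{-2^{b+2}}\Big)\ge\frac12 .$$
We have $G=2^{-d}P_0$ and $P_0\ge32^{-b^*}2^{-d}$, so $d\le D\le3d$. Every $Z_t$ is at least $1/4$, so $W\le4T$.

For a set $S$ of lanes, the **bonus instance** makes both options live throughout the tails of the perfect terminals in $S$. If $|S|\ge\rho H/2$, its normalizer satisfies
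$$G^S\ge\rho P_0/4=64P_0/\kappa.\tag{7}$$

*Coverage.* Let $h_0(v)$ be the probability of reaching a terminal from $v$. At block boundaries it is constant over live prefixes. Inside a block, it attains its maximum on the prefixes that made the right choice in that block and are not inside a blocked corridor. These have $\pi_t$-mass at least $1/64$. Hence $h_0(v)\le64P_0/G_t$.

In the tail of a base instance, all live prefixes of equal length have the same $h$. So base instances are $64$-covered. In a bonus instance, $h\le h_0$ before the tail, and within the tail $h\le1$ and the live mass is at most $P_0$. By (7), a bonus instance with $|S|\ge\rho H/2$ is $\kappa$-covered. Its divergence is at most that of its base instance.

*The two presentations.* As described, the LM is known and the constraint is hidden. To hide the LM instead, give every token a banned twin, and let the LM emit the twin wherever the checker above would reject. Let it return a fixed distribution at all dead or probability-zero prefixes. This preserves the posterior and the information in each call.

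### D.2 Many Lanes Must Be Searched

To **probe** a corridor is to make the call that reveals whether it is clear. This requires $\ell$ calls that belong to that corridor alone. The algorithm **reaches** a terminal when it probes the last corridor leading to it. Let $X$ be the number of lanes in which it reaches a perfect terminal.

**Lemma 2.** *Put $\zeta=2^{-d/2}+2\epsilon$ and $x_0=\frac1{2\rho}\log_2\frac1{4\zeta}$. On every base instance, $\Pr[X\ge x_0]\ge3/4$.*

**Proof.** Include each lane in $S$ independently with probability $\rho$. Run the algorithm on the base and bonus instances with the same random bits. The runs agree unless $S$ contains one of the $X$ lanes of the base run. Given the base run, they therefore agree with probability at least $(1-\rho)^X$.

The base output lies in the support of the base posterior except with probability $\epsilon$. By (7), that set has bonus posterior probability $G/G^S\le\kappa2^{-d}/64$, unless $|S|<\rho H/2$. By a Chernoff bound, the latter event has probability at most $e^{-\rho H/8}\le e^{-32d}$. Since $\kappa\le2^{d/2}$,
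$$\mathbb E(1-\rho)^X\le\kappa2^{-d}/64+e^{-32d}+2\epsilon\le\zeta .$$
Finally $1-\rho\ge4^{-\rho}$, so $\Pr[X\le x_0]\le4^{\rho x_0}\zeta=1/4$. ∎

Since $\zeta\le1/8$, we have $x_0=\Omega(\kappa\min\{d,\log_2(1/\epsilon)\})$.

### D.3 Each Lane Is Expensive

**Lemma 3.** *On a random base instance, any algorithm that makes at most $H/8$ probes satisfies $\mathbb EX\le C\,\mathbb E[\text{probes}]/d^2$, for an absolute constant $C$.*

**Proof.** A **$b$-game** starts at the beginning of block $b$ in a fresh random subtree. The player wins by reaching a terminal through right choices in blocks $b,\dots,b^*$. We show by downward induction that every randomized player with at most $H/8$ probes satisfies
$$\Pr[\text{win}]\le\gamma_b\,\mathbb E[\text{probes}],\qquad\gamma_{b^*}=1,\quad\gamma_b=\max\{2^{16}\delta_b^2,\ \gamma_{b+1}/16\}.$$
The case $b=b^*$ holds because winning takes at least one probe.

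Let $b<b^*$, and let $I$ be the right choice in block $b$. Attach an independent $(b+1)$-game to every possible end of the block, live or not. Let $\mathcal F_n$ be generated by the player's coins, all hidden data of these subgames, and the results of the first $n$ probes in block $b$. Put $z_i(n)=\Pr[I=i\mid\mathcal F_n]$, frozen once these probes cease. This is a martingale with $z_i(0)=1/32$.

Suppose the next probe is at a gate where $e$ corridors have been probed and $o$ were clear. Depending on $I$, it is clear with probability
$$\frac{H/2-o}{H-e}\qquad\text{or}\qquad\frac{(1-\delta_b)H/2-o}{H-e}.$$
Both numbers lie in $[1/8,4/7]$, and they differ by at most $\delta_b$. Bayes' rule gives $|z_i(n+1)-z_i(n)|\le8\delta_bz_i(n)$. Each increment of $z$ thus has squared Euclidean norm at most $64\delta_b^2$.

Let $\tau$ be the first $n$ at which some $z_i(n)$ exceeds $1/16$. Orthogonality of martingale increments gives
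$$\Pr[\tau<\infty]\le32^2\cdot64\,\delta_b^2\;\mathbb E[\text{probes in block }b].\tag{8}$$

Let $\tau_i$ be the number of block-$b$ probes made when the player first wins a subgame below choice $i$, or $\infty$ if this never happens. It is a stopping time, because $\mathcal F_0$ contains the subgames. Hence
$$\sum_i\Pr[I=i,\ \tau_i<\tau]=\sum_i\mathbb E[z_i(\tau_i);\tau_i<\tau]\le\frac1{16}\,\mathbb E[\text{subgames won}].\tag{9}$$
Apply the induction hypothesis to each subgame, treating everything outside it as the player's own randomness. The right side of (9) is then at most $(\gamma_{b+1}/16)\,\mathbb E[\text{probes in later blocks}]$. A win implies $\tau<\infty$ or $\tau_I<\tau$. Adding (8) and (9) completes the induction.

For every $b$ we have $16^{-(b-1)}\delta_b^2=256/d^2$. The maximality of $b^*$ gives $16^{-(b^*-1)}=O(d^{-2})$. So $\gamma_1=O(d^{-2})$. Each lane is an independent $1$-game, and summing over the lanes proves the lemma. ∎

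### D.4 Proof of Theorem 2

Let $Q=\ell d^2x_0/(4C)$, and take $H$ to be the least power of two that is at least $\max\{8Q,\kappa d\}$. Stop the algorithm before it exceeds $Q$ calls. It then makes at most $Q/\ell\le H/8$ probes.

On a random base instance, Lemma 3 and Markov's inequality show that the stopped run has $X\ge x_0$ with probability at most $1/4$. By Lemma 2, the full run has $X\ge x_0$ with probability at least $3/4$. So the algorithm exceeds $Q$ calls with probability at least $1/2$, and the same holds on some fixed base instance.

Since $\ell\ge T/(8d)$, we have $Q=\Omega(\kappa Td\min\{d,\log_2(1/\epsilon)\})$. ∎
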